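# Guided proposals with a dimension-free time horizon for Riemannian Ornstein–Uhlenbeck bridges of covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct guided proposals for bridges of the Ornstein–Uhlenbeck diffusion on $n\times n$ covariance matrices with the Affine-Invariant metric, and bound their total variation error with explicit dependence on $n$. In the scaling that keeps condition numbers bounded, the proposal of Bui, Pokern and Dellaportas becomes singular to the bridge once the time horizon is much longer than $n^{-2}$. Our proposals are asymptotically exact up to a fixed horizon, and both their drift and the log-likelihood can be computed deterministically in polynomial time. We also extend the equivalence theorem of those authors to the terminal time, with an explicit Radon–Nikodym derivative.

## 1 Introduction

Likelihood inference for a discretely observed diffusion of covariance matrices needs either the transition density or a sampler for the bridges between observations [23]. Neither is known in closed form for the Ornstein–Uhlenbeck (OU) process on the cone $\mathcal{SP}(n)$ of positive definite matrices with the Affine-Invariant (AI) metric. Since $n$ assets give a state space of dimension $n(n+1)/2$, the behaviour of a sampler as $n$ grows matters as much as its validity.

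The model is due to M. N. Bui, Y. Pokern & P. Dellaportas [4]. Following B. Delyon & Y. Hu [8] and M. Schauer et al. [24], they add a drift that pulls the process to its endpoint at time $T$. Their main result, [4, Theorem 2], is that this guided proposal and the bridge have equivalent laws on $[0,t]$ for $t<T$. Their derivative involves a horizontal lift that has to be approximated, and they support the passage to $t=T$ numerically.

Later work reaches the terminal time. M. H. Jensen & S. Sommer [16] treat radial guiding on a class of manifolds containing $\mathcal{SP}(n)$, with a limit formula for semimartingales and an explicit weight for Brownian motion; see also [11, 18, 25]. M. Corstanje et al. [6] guide with the heat kernel and prove equivalence on compact manifolds. J. Blanchet, J. Jin & H. Liu [3] sample uniformly elliptic bridges with bounded coefficients exactly, with constants that may depend on the dimension. Closed-form likelihood expansions [1, 21] are also analysed in fixed dimension. None of these results controls the error of a proposal as the dimension grows.

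We give such control. Our main result, Theorem 2, bounds the total variation error of a proposal of any order $K$, together with the error of the corresponding log-likelihood. In the natural scaling of the model both errors are $O(n^2\,2^{-K})$ for all $K\le n^{2/3}$, on a time horizon that does not depend on $n$. Theorem 3 turns this into a polynomial-time method. Theorem 4 shows that the proposals of [4] and [6] are accurate only for horizons below $n^{-2}$.

The guiding terms come from the short-time expansion of S. Minakshisundaram & Å. Pleijel [19], in the logarithmic form used by Y. Aït-Sahalia [1]. We prove two estimates for it.

- Its first $n^{2/3}$ coefficients grow only geometrically, uniformly in $n$. The proof uses the action of the Laplacian on trace polynomials [5, 10], weighted norms on noncommutative series as in [13], and the method of M. Nagumo [20]. Convergent planar expansions [12] and trace approximations for matrix Hamilton–Jacobi equations [15] are precedents in flat space.
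- The true bridge stays in an operator-norm ball on which these bounds apply. The proof uses the parallel coupling of W. S. Kendall and M. Cranston [17, 7] in the trace norm. See [22] for couplings with deterministic distance, and [9] for a control approach to tail bounds in flat matrix models.

Proofs are in the Supplementary Material.

## 2 Riemannian geometry of covariance matrices

### 2.1 Preliminaries

Let $n\ge2$ and $d=n(n+1)/2$. For a tangent vector $H$ at $P\in\mathcal{SP}(n)$, let $\|H\|_q$ be the Schatten $q$-norm of $P^{-1/2}HP^{-1/2}$. The AI norm is $|H|=\|H\|_2$. The symbols $\langle\cdot,\cdot\rangle$, $\nabla$, $\Delta$, $\mathrm{Exp}$ and $\mathrm{Log}$ refer to this metric.

We fix a Frobenius-orthonormal basis $S_1,\dots,S_d$ of the symmetric matrices, consisting of the $e_{ii}$ and the $(e_{ij}+e_{ji})/\sqrt2$. For every matrix $Q$,
$$\sum_k S_kQS_k=\tfrac12\big(Q^\top+\mathrm{Tr}(Q)\,I\big).\tag{1}$$

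Let $\lambda(P,Q)\in\mathbb R^n$ list the logarithms of the eigenvalues of $P^{-1}Q$, and put $\mathrm d_q(P,Q)=\|\lambda(P,Q)\|_{\ell^q}$. Then $\mathrm d_2$ is the Riemannian distance and $\mathrm d_\infty$ is Thompson's metric. We write $r_Q=\mathrm d_2(Q,\cdot)$. Congruences and inversion preserve all these norms and distances.

Integration along geodesics shows that a smooth $f$ is $L$-Lipschitz for $\mathrm d_1$ if and only if $\|\nabla f\|_\infty\le L$.

### 2.2 The role of curvature

Put $\phi(x)=\frac x2\coth\frac x2$ and, with $\lambda=\lambda(Q,X)$,
$$\Theta_Q(X)=\sum_{i<j}\big(\phi(\lambda_i-\lambda_j)-1\big).$$

**Lemma 1.** *We have $\frac12\Delta r_Q^2=d+\Theta_Q$. Moreover,*
$$0\le\Theta_Q\le \tfrac n2\,\mathrm d_1(Q,\cdot),\qquad \|\nabla\Theta_Q\|_\infty\le\tfrac n2,\qquad |\nabla\Theta_Q|\le\tfrac n3\,r_Q .$$

The identity is classical. Lemma 2 of [4] assigns the Hessian of $r_Q^2$ its Euclidean value, which omits $\Theta_Q$. Our Radon–Nikodym derivative therefore differs from the one stated there.

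## 3 Stochastic processes on $\mathcal{SP}(n)$

### 3.1 Overview

Fix $\sigma>0$. We say that $X$ *has drift* $a_t$ if
$$f(X_t)-\int_0^t\Big(\frac{\sigma^2}2\Delta f+\langle a_v,\nabla f\rangle\Big)(X_v)\,dv$$
is a local martingale for every smooth $f$.

Brownian motion has drift zero. Its transition density with respect to the Riemannian volume is denoted by $\kappa_t$. The OU process of [4], with parameters $\theta\ge0$ and $M\in\mathcal{SP}(n)$, has drift $\theta\,\mathrm{Log}_XM=\sigma^2\nabla\psi$. Here and below,
$$\psi=-\frac{\theta r_M^2}{2\sigma^2},\qquad W=\frac{\sigma^2}2\big(\Delta\psi+|\nabla\psi|^2\big)=\frac{\theta^2r_M^2}{2\sigma^2}-\frac\theta2(d+\Theta_M).$$

Fix endpoints $U,V$ and a horizon $T$, and write $\tau=T-t$. Let $p=p(0,U;T,V)$ be the OU transition density and $\mathbb P^*$ the law of the OU bridge on $[0,T]$. The proposals $\mathbb P^\diamond$ of [4] and $\mathbb P^\kappa$ of [6] start at $U$ and have drifts
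$$\theta\,\mathrm{Log}_XM+\frac{\mathrm{Log}_XV}{\tau}\qquad\text{and}\qquad\theta\,\mathrm{Log}_XM+\sigma^2\nabla\log\kappa_\tau(X,V),$$
respectively.

### 3.2 The Ornstein–Uhlenbeck class in high dimension

The next proposition identifies the relevant scaling.

**Proposition 1.** *Let $\theta>0$ and $\varrho=n\sigma^2/\theta$. The OU process started at $M$ satisfies, for every $t$,*
$$\mathbb P\big(\mathrm d_\infty(M,X_t)>1+2\sqrt\varrho+\varrho/4\big)\le2e^{-n},\qquad \mathbb E\,r_M^2(X_t)\ge\frac{n\varrho}4\big(1-e^{-2\theta t}\big).$$

Since $r_M^2\le n\,\mathrm d_\infty(M,\cdot)^2$, the log-eigenvalues of $M^{-1}X_t$ are of order one for fixed $\theta$ precisely in the regime $\sigma^2=O(1/n)$. In that regime the model produces, with high probability, observations that satisfy
$$\mathrm d_\infty(V,U)\le R,\qquad \mathrm d_\infty(V,M)\le R\tag{2}$$
for some $R\ge1$ independent of $n$.

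## 4 Bridge sampling and likelihood approximation

Let $\mathcal Ef=-\langle\mathrm{Log}_XV,\nabla f\rangle$ and
$$\gamma(\tau,X)=(2\pi\sigma^2\tau)^{-d/2}\exp\Big(-\frac{r_V^2(X)}{2\sigma^2\tau}\Big).$$
For a smooth function $u(\tau,X)$ on $[0,T]\times\mathcal{SP}(n)$, define a residual and an approximate density by
$$\mathcal R[u]=-\partial_\tau u-\frac1\tau\Big(\mathcal Eu+\frac{\Theta_V}2\Big)+\frac{\sigma^2}2\big(\Delta u+|\nabla u|^2\big)-W,$$
$$p_u=\gamma(T,U)\exp\{u(T,U)+\psi(V)-\psi(U)\}.$$

Let $\mathcal O$ be an open set containing $U$, and let $\zeta$ be the minimum of $T$ and the exit time from $\mathcal O$. The proposal $\mathbb Q_u$ starts at $U$ and has drift
$$\frac{\mathrm{Log}_XV}{\tau}+\mathbf 1_{\{t<\zeta\}}\,\sigma^2\nabla u(\tau,X).\tag{3}$$

We first record that these proposals are valid for all parameters and horizons. The Brownian case with $u=0$ is known [16, 25], and we deduce the rest from it.

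**Theorem 1.** *Suppose that $|\nabla u|\le c(1+r_V)$ on $[0,T]\times\mathcal O$ for some $c$. Then $\mathbb P^*$ and $\mathbb Q_u$ are equivalent on the closed interval $[0,T]$, and*
$$\frac{d\mathbb P^*}{d\mathbb Q_u}=\frac{p_u}{p}\exp\Big\{-u(T-\zeta,X_\zeta)+\int_0^\zeta\mathcal R[u](\tau,X_t)\,dt+\int_\zeta^T\mathcal R[0](\tau,X_t)\,dt\Big\}.\tag{4}$$
*In particular, $\mathbb P^*$ and $\mathbb P^\diamond$ are equivalent on $[0,T]$, with*
$$\frac{d\mathbb P^*}{d\mathbb P^\diamond}=\frac{\gamma(T,U)}p\exp\int_0^T\Big(\frac\theta{\sigma^2}\langle\mathrm{Log}_{X_t}M,\mathrm{Log}_{X_t}V\rangle-\frac{\Theta_V(X_t)}2\Big)\frac{dt}{T-t}.\tag{5}$$

We now choose $u$ to make the residual small. With $\lambda=\lambda(V,X)$, set
$$u_0(X)=-\frac12\sum_{i<j}\log\frac{\sinh((\lambda_i-\lambda_j)/2)}{(\lambda_i-\lambda_j)/2}.$$
For $k\ge1$, set
$$u_k(X)=\int_0^1v^{k-1}\Big[\frac{\sigma^2}2\Big(\Delta u_{k-1}+\sum_{i+j=k-1}\langle\nabla u_i,\nabla u_j\rangle\Big)-\mathbf 1_{\{k=1\}}W\Big]\big(\mathrm{Exp}_V(v\,\mathrm{Log}_VX)\big)\,dv.\tag{6}$$

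From now on, $\mathcal O=\{X:\mathrm d_\infty(V,X)<R+1\}$. We write $\mathbb Q_K$ and $p_K$ for the proposal and density given by $u^{(K)}=\sum_{k=0}^K\tau^ku_k$. Up to time $\zeta$, the proposal $\mathbb Q_0$ is the semi-classical bridge of [11]. Finally, put
$$N=n^2+\frac{n\theta}{\sigma^2}.$$

**Theorem 2 (Dimension-free horizon).** *For each $R\ge1$ there is a constant $C_R$, depending only on $R$, with the following property. Let $n\ge2$, $\theta\ge0$, $\sigma>0$ and the integer $K\ge0$ be arbitrary. If (2) holds and*
$$\varepsilon:=C_R\Big(1+\frac{K^3}{n^2}\Big)(\theta+n\sigma^2)\,T\le1,$$
*then*
$$\|\mathbb P^*-\mathbb Q_K\|_{\rm TV}\le N\varepsilon^{K+1}\qquad\text{and}\qquad|\log p-\log p_K|\le N\varepsilon^{K+1}.$$

Here the total variation distance is the largest difference between the probabilities of an event in path space. The matrices $U,V,M$ need not commute, and $R$ need not be small.

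The nested integrals in (6) can be replaced by finite algebra.

**Theorem 3 (Polynomial cost).** *The constant $C_R$ can be chosen so that the following also holds. Let $0<\delta<1$ and $K=\lceil\log_2(N/\delta)\rceil$, and assume (2) and $\varepsilon\le1/2$. Then there is a function $\hat u$ such that*
$$\|\mathbb P^*-\mathbb Q_{\hat u}\|_{\rm TV}\le\delta\qquad\text{and}\qquad|\log p-\log p_{\hat u}|\le\delta,$$
*and $\hat u-u_0$ is a polynomial in $\tau$ and in traces of words in $V^{-1}X$ and $V^{-1}M$. This polynomial can be constructed, and it and its gradient evaluated, in $(N/\delta)^{C'_R}$ deterministic arithmetic operations, where $C_R'$ depends only on $R$.*

**Corollary 1.** *Fix $R$, $\theta$ and $s>0$. Let $\sigma^2=s/n$ and $T_0=1/(4C_R(\theta+s))$. Uniformly over $T\le T_0$ and over all matrices satisfying (2):*

1. *with $K=\lfloor n^{2/3}\rfloor$, both errors in Theorem 2 are $O(n^2\,2^{-n^{2/3}})$;*
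2. *for each fixed $m>0$ and all large $n$, Theorem 3 gives errors at most $n^{-m}$ at a cost polynomial in $n$.*

Indeed, $N=O(n^2)$, and $\varepsilon\le1/2$ whenever $K\le n^{2/3}$.

**Algorithm 1 (Higher-order guided proposals).** For each pair of consecutive observations:

1. Construct $\hat u$ as in Theorem 3.
2. Propose a path with drift (3), taking $u=\hat u$.
3. Accept it with probability equal to the smaller of $1$ and the ratio of (4) at the proposed and current paths. The unknown $p$ cancels.

**Remark 1 (Acceptance rate).** The stationary acceptance rate of an independence sampler with proposal $\mathbb Q$ is $1-\|\mathbb P^*\otimes\mathbb Q-\mathbb Q\otimes\mathbb P^*\|_{\rm TV}$. It therefore lies between $1-2\|\mathbb P^*-\mathbb Q\|_{\rm TV}$ and $1-\|\mathbb P^*-\mathbb Q\|_{\rm TV}$. For Algorithm 1 it is at least $1-2\delta$.

**Remark 2 (Inference without imputation).** Suppose there are $J$ observation intervals and Theorem 3 applies throughout the support of the prior. Replacing each $p$ by $p_{\hat u}$ then changes the posterior density by a factor between $e^{-2J\delta}$ and $e^{2J\delta}$.

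## 5 Comparison with earlier proposals

Theorem 2 describes the bridge accurately enough to locate the horizon at which the earlier proposals fail.

**Theorem 4.** *In the setting of Corollary 1, let $\theta>0$ and $T_n\le T_0$. Let $U_n,V_n,M_n$ satisfy (2) and $\mathrm d_2(V_n,M_n)\ge c\sqrt n$ for a fixed $c>0$. If $\mathbb P'$ is either $\mathbb P^\diamond$ or $\mathbb P^\kappa$, then, as $n\to\infty$,*
$$\|\mathbb P^*-\mathbb P'\|_{\rm TV}\longrightarrow\begin{cases}0&\text{if }n^2T_n\to0,\\ 1&\text{if }n^2T_n\to\infty.\end{cases}$$

By Proposition 1, $\sqrt n$ is the natural size of $\mathrm d_2(V,M)$. At any fixed $T\le T_0$, the acceptance rates of these two proposals thus tend to zero, while that of Algorithm 1 with $\delta=1/n$ tends to one.

**Remark 3 (Proposals that ignore $M$).** Dropping the OU drift does not repair the problem, even if exact Brownian bridges are used. The coordinate $n^{-1/2}\log\det X$ is a scalar OU process, independent of $X/(\det X)^{1/n}$. Under $\mathbb P^*$, its value at $T/2$ is Gaussian with variance at most $\sigma^2T/4$. Changing $M$ from $V$ to $eV$ shifts the mean by $\sqrt n\,(1-1/\cosh(\theta T/2))$. For $\theta>0$ and $\sigma^2=s/n$, these two bridges become mutually singular when $n^2T^3\to\infty$, so no single law approximates both.

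## 6 Discussion

Higher-order guiding extends the horizon of asymptotic exactness from order $n^{-2}$ to order one, and it also gives a deterministic approximation of the likelihood.

The results have three limitations. The horizon $T_0$ may be small, and beyond it we prove only the equivalence in Theorem 1. The constants $C_R$ and $C_R'$ are not optimised, so we make no claim about running times for small matrices. The path-space bounds concern the continuous-time proposals and do not include the error of an SDE solver. The likelihood approximation involves no time discretisation.

## Supplementary material

Subsection S1 proves Lemma 1 and Proposition 1, and S2 proves Theorem 1. Subsections S3 and S4 contain the two main estimates. They are combined in S5 to prove Theorems 2–4.

### S1 Geometric estimates

*Proof of Lemma 1.* Take $Q=I$. The curvature tensor at $I$ is $(H_1,H_2,H_3)\mapsto-\frac14[[H_1,H_2],H_3]$, and it is parallel. Along the geodesic $X^v$, $0\le v\le1$, the Jacobi operator therefore has the eigenvalues $0$, repeated $n$ times, and $-(\lambda_i-\lambda_j)^2/4$ for $i<j$. Solving the Jacobi equation shows that the Hessian of $r_I^2/2$ has the corresponding eigenvalues $1$ and $\phi(\lambda_i-\lambda_j)$. This gives the identity.

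If $f$ is a smooth symmetric function of $\lambda$, then $X^{-1/2}(\nabla f)X^{-1/2}$ has eigenvalues $\partial f/\partial\lambda_i$. The three bounds now follow from
$$0\le\phi(x)-1\le|x|/2,\qquad|\phi'(x)|\le\min(1/2,|x|/6).$$
For the last one, use $|\partial_i\Theta_I|\le(n|\lambda_i|+\sum_j|\lambda_j|)/6$. ∎

When $V=I$, direct integration gives $u_0(X)=-\frac12\int_0^1\Theta_I(X^v)\,dv/v$. Hence, for any $V$,
$$\mathcal Eu_0=-\Theta_V/2,\qquad|\nabla u_0|\le n\,r_V/12.\tag{S1}$$

**Lemma S1.1.** *For a unit vector $y\in\mathbb R^n$, let $\beta_y(X)=\log y^\top Xy$. Then*
$$|\nabla\beta_y|=\|\nabla\beta_y\|_1=1,\qquad\Delta\beta_y=\frac{n-1}2,\qquad\langle\nabla\beta_y,\mathrm{Log}_XI\rangle\le-\beta_y(X).$$
*There is a set $\mathcal Y$ of at most $17^n$ unit vectors such that, for all $X$,*
$$\mathrm d_\infty(I,X)\le0.27+\max_{y\in\mathcal Y}\max\{\beta_y(X),\beta_y(X^{-1})\}.$$

*Proof.* Put $z=X^{1/2}y/|X^{1/2}y|$. Along $X^{1/2}e^{hS}X^{1/2}$, the function $\beta_y$ equals $\beta_y(X)+\log z^\top e^{hS}z$. Its first two derivatives at $h=0$ are $z^\top Sz$ and $z^\top S^2z-(z^\top Sz)^2\ge0$. This gives the gradient, the Laplacian by (1), and geodesic convexity. The inequality follows from convexity and $\beta_y(I)=0$.

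Let $\mathcal Y$ be a $1/8$-net of the sphere with at most $17^n$ points. The operator norm of $X^{\pm1/2}$ is at most $\frac87\max_{\mathcal Y}|X^{\pm1/2}y|$, and $2\log\frac87<0.27$. ∎

*Proof of Proposition 1.* Take $M=I$. Itô's formula for $e^{\theta t}\beta_y(X_t)$ gives
$$\beta_y(X_t)\le\frac\varrho4+\sigma\int_0^te^{-\theta(t-v)}\,dB_v$$
for a real Brownian motion $B$. The last term is Gaussian with variance at most $\varrho/(2n)$, so it exceeds $2\sqrt\varrho$ with probability at most $e^{-4n}$. The same holds for $X^{-1}$. A union bound over $\mathcal Y$ proves the first claim.

The second claim follows from $\frac d{dt}\mathbb E r_M^2=\sigma^2\mathbb E(d+\Theta_M)-2\theta\,\mathbb Er_M^2$ and $\Theta_M\ge0$. ∎

### S2 Equivalence up to the terminal time

A process *has extra drift* $b_t$ if it has drift $\mathrm{Log}_XV/\tau+b_t$ on $[0,T)$. Let $\mathbb F$ be the law of the process started at $U$ with extra drift zero.

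**Lemma S2.1.** *Let $X$ have extra drift $b$, and write $r_t=r_V(X_t)$.*

1. *If $|b_t|\le c(1+r_t)$, then $X$ does not explode and $r_t=O(\tau^{1/4})$ almost surely.*
2. *If $n\sigma^2\le1$, $T\le1$ and $\|b_t\|_\infty\le L$, then $\mathbb Er_t^2\le r_0^2+C_Lnt$, and $r_t^2/\sqrt\tau+2C_Ln\sqrt\tau$ is a supermartingale. Here $C_L=1+(L+1/4)^2$.*

*Proof.* The drift of $r_t^2$ is
$$\sigma^2(d+\Theta_V)-2\langle b_t,\mathrm{Log}_XV\rangle-2r_t^2/\tau.$$
In case 1, it is at most $c'(1+r_t^2)-2r_t^2/\tau$ for some $c'$. Thus $e^{-c't}r_t^2/\sqrt\tau+2c'\sqrt\tau$ is a nonnegative local supermartingale, and so it is almost surely bounded.

In case 2, the drift is at most $n+(2L+\frac12)\sqrt n\,r_t-2r_t^2/\tau\le C_Ln-r_t^2/\tau$. Both claims follow by localisation and Fatou's lemma. ∎

*Proof of Theorem 1.* Let $\mathbb B$ be the law of Brownian motion from $U$, and $\mathbb B^*$ the law of its bridge to $V$. Lemma 1 gives $(-\partial_\tau+\frac{\sigma^2}2\Delta)\gamma=-\Theta_V\gamma/(2\tau)$. Put
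$$J_t=\int_0^t\frac{\Theta_V(X_v)}{2(T-v)}\,dv.$$
Let $t_0<t<T$, and let $G$ be a bounded function of the path up to $t_0$. Girsanov's theorem gives
$$\mathbb E_{\mathbb B}[G\,\gamma(T-t,X_t)]=\gamma(T,U)\,\mathbb E_{\mathbb F}[Ge^{-J_t}].$$

Now let $t\uparrow T$. On the right, $J_t\ge0$ increases to $J_T$, which is finite by Lemmas 1 and S2.1. On the left, condition at $t_0$ and use normal coordinates at $V$, scaled by $\sqrt\tau$. The volume density equals one at the origin and grows at most exponentially. The kernel $\kappa$ is continuous, and by homogeneity it is bounded for times in compact subsets of $(0,\infty)$. By dominated convergence, the left side tends to $\mathbb E_{\mathbb B}[G\,\kappa_{T-t_0}(X_{t_0},V)]$. Since $t_0<T$ is arbitrary,
$$\kappa_T(U,V)\,d\mathbb B^*=\gamma(T,U)\,e^{-J_T}\,d\mathbb F.\tag{S2}$$

The OU process does not explode, since the drift of $r_M^2$ is $O(1+r_M^2)$. Its law has density $\exp\{\psi(X_T)-\psi(U)-\int_0^TW(X_t)\,dt\}$ with respect to $\mathbb B$. The function $W$ is smooth and bounded below. Conditioning on the endpoint, as in the Feynman–Kac formula for kernels, and using (S2), we obtain
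$$p\,d\mathbb P^*=\gamma(T,U)\,e^{\psi(V)-\psi(U)}\exp\Big\{\int_0^T\mathcal R[0]\,dt\Big\}\,d\mathbb F.\tag{S3}$$

By Lemma S2.1, both $\mathbb Q_u$ and $\mathbb F$ are carried by continuous paths on $[0,T]$. Their drifts differ by a term that is bounded until the path leaves any given ball. Girsanov's theorem, localised in this way, and Itô's formula give
$$\frac{d\mathbb Q_u}{d\mathbb F}=\exp\Big\{u(T-\zeta,X_\zeta)-u(T,U)-\int_0^\zeta(\mathcal R[u]-\mathcal R[0])\,dt\Big\}.$$
All the integrals converge absolutely because $r_t=O(\tau^{1/4})$. Dividing (S3) by this expression proves (4). The choice $u=\psi$ and $\mathcal O=\mathcal{SP}(n)$ gives (5). ∎

### S3 Control of the bridge in operator norm

In the rest of the paper we apply a congruence and a linear change of time so that
$$V=I,\qquad\theta+s=1,\qquad\text{where }s=n\sigma^2.$$
The time change leaves $N$, $\varepsilon$ and each $\tau^ku_k$ unchanged, and now $N=n/\sigma^2$. We assume (2) and $T\le1$. The letter $C$ denotes constants that depend only on $R$. Let $\Omega$ be the event that the path stays in $\mathcal O$ throughout $[0,T]$.

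**Lemma S3.1.** *Suppose that $X_0=U$, that the extra drift satisfies $\|b_t\|_\infty\le L$, and that $(4L+1)T\le1$. Then $\Omega^c$ has probability at most $4\cdot17^ne^{-n/(36T)}$.*

*Proof.* On $\Omega^c$, one of the processes $\beta_y(X^{\pm1})$ with $y\in\mathcal Y$ rises from $R$ to $R+0.73$ without going below $R$. By Lemma S1.1, its drift during this passage is at most $L+1/4$, which contributes at most $1/4$. Its martingale part has the form $\sigma B$ and must therefore increase by at least $0.48$. Hence $\sup_{t\le T}|\sigma B_t|\ge0.24$. This event has probability at most $2e^{-0.24^2/(2\sigma^2T)}\le2e^{-n/(36T)}$. A union bound finishes the proof. ∎

To use this lemma for the true bridge, we need a drift bound in operator norm. It will come from a coupling in the dual norm.

**Lemma S3.2.** *Two processes $Y,Y'$ with extra drift zero, started from $x,x'$ at time $t$, can be coupled so that, almost surely,*
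$$\mathrm d_q(Y_v,Y'_v)\le e^{1/4}\,\frac{T-v}{T-t}\,\mathrm d_q(x,x')\qquad(t\le v<T,\ q=1,2).$$

*Proof.* Drive $Y'$ by the noise of $Y$, transported in parallel along the connecting geodesic [7, 14, 17]. There is no cut locus, so the pair is a diffusion with smooth coefficients. For a smooth convex $f$, put
$$\Psi(x,x')=\sum_if(\mu_i),\qquad\mu=\lambda(x,x').$$

*The noise.* By congruence invariance we may compute at $x=I$ and $x'=P^2$, where $P=\mathrm{diag}(e^{\mu_i/2})$. The second-order part of the generator is
$$\frac{\sigma^2}2\sum_k\frac{d^2}{dh^2}\Psi\big(e^{hS_k},Pe^{hS_k}P\big)\Big|_{h=0}.$$
A diagonal $S_k$ does not change $\mu$. For $S_k=(e_{ij}+e_{ji})/\sqrt2$, only $\mu_i$ and $\mu_j$ change, and their sum is constant. Taking the trace of the corresponding $2\times2$ block of $e^{-hS_k}Pe^{hS_k}P$ gives
$$\sinh\frac{\mu_i(h)-\mu_j(h)}4=\cosh\frac h{\sqrt2}\,\sinh\frac{\mu_i-\mu_j}4.$$
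All first derivatives thus vanish at $h=0$, so $\Psi(Y,Y')$ has no martingale part. The second derivative for this $S_k$ is $(f'(\mu_i)-f'(\mu_j))\tanh((\mu_i-\mu_j)/4)$.

*The drift.* Its contribution is $(T-v)^{-1}\frac d{dh}\Psi(x^{1-h},x'^{\,1-h})|_{h=0}$. Araki's inequality [2] states that $\lambda(x^a,x'^{\,a})$ is majorised by $a\lambda(x,x')$ for $0\le a\le1$. Hence $\Psi(x^a,x'^{\,a})\le\sum_if(a\mu_i)$, with equality at $a=1$.

Combining the two contributions gives
$$\frac{d\Psi}{dv}\le\frac{\sigma^2}8\sum_{i<j}\big(f'(\mu_i)-f'(\mu_j)\big)(\mu_i-\mu_j)-\frac1{T-v}\sum_i\mu_if'(\mu_i).$$
For $f(z)=z^2$, the right side is at most $(\frac14-\frac2{T-v})\Psi$. For $f(z)=\sqrt{z^2+h^2}$ with $h>0$, it is at most $(\frac14-\frac1{T-v})\Psi+\frac{nh}{T-v}$. Apply Gronwall's inequality, and let $h\downarrow0$ in the second case. ∎

**Lemma S3.3.** *Let $\tilde W$ be smooth and bounded below, with $\sigma^2\|\nabla\tilde W\|_\infty\le L$. Let $\tilde{\mathbb P}$ be the probability law proportional to $e^{-\int_0^T\tilde W(X_t)dt}\,\mathbb B^*$. Then $\tilde{\mathbb P}$ has an extra drift $\tilde b(t,X_t)$ with*
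$$\|\tilde b\|_\infty\le L+1.$$
*If $\tilde W=0$, then also*
$$\tilde b=\sigma^2\nabla\log\kappa_\tau(\cdot,V)-\frac{\mathrm{Log}_XV}\tau,\qquad|\tilde b|\le C\big(r_V+\sqrt{n\tau}\big).$$

*Proof.* With $Y$ as in Lemma S3.2, put
$$J(Y)=\int_t^T\Big(\tilde W+\frac{\Theta_V}{2(T-v)}\Big)(Y_v)\,dv,\qquad w(t,x)=\mathbb E\,e^{-J(Y)}.$$
The function $w$ is positive and bounded. By interior parabolic regularity, it is a smooth solution of the Feynman–Kac equation for $t<T$. By (S2), $\tilde{\mathbb P}$ is the corresponding Doob transform of $\mathbb F$, so $\tilde b=\sigma^2\nabla\log w$.

Lemmas 1 and S3.2 give the pathwise bound
$$\sigma^2|J(Y)-J(Y')|\le e^{1/4}\,\mathrm d_1(x,x')\int_t^T\Big(L+\frac1{4(T-v)}\Big)\frac{T-v}{T-t}\,dv\le(L+1)\,\mathrm d_1(x,x').$$
Thus $\sigma^2\log w(t,\cdot)$ is $(L+1)$-Lipschitz for $\mathrm d_1$, which is the first claim.

Now let $\tilde W=0$. Then $w=\kappa_\tau(\cdot,V)/\gamma(\tau,\cdot)$ by (S2), which identifies $\tilde b$. Let $\tilde{\mathbb E}$ denote expectation on the coupling space with the weight $e^{-J(Y)}/w(t,x)$. Jensen's inequality, the last bound of Lemma 1 and the case $q=2$ of Lemma S3.2 yield
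$$\sigma^2\log\frac{w(t,x)}{w(t,x')}\le\sigma^2\,\tilde{\mathbb E}|J(Y)-J(Y')|\le C\Big(\sup_{v}\tilde{\mathbb E}\,r_V(Y_v)+\mathrm d_2(x,x')\Big)\mathrm d_2(x,x').$$
Under this weight, $Y$ has extra drift of operator norm at most one. Lemma S2.1 therefore bounds the supremum by $r_V(x)+C\sqrt{n\tau}$. Divide by $\mathrm d_2(x,x')$ and let $x'\to x$ from the direction $-\nabla w$. ∎

**Proposition S3.4.** *Let $u$ be smooth with $u(0,V)=0$. Suppose that, on $(0,T]\times\mathcal O$,*
$$\sigma^2\|\nabla u\|_\infty\le L,\qquad|\mathcal R[u]|\le\alpha/T.$$
*Put $\alpha'=e^{-n/(72T)}$. If $T$ is below a positive constant depending only on $R$ and $L$, then $\mathbb Q_u(\Omega^c)\le\alpha'$, $\mathbb P^*(\Omega^c)\le\alpha'$, and*
$$|\log p-\log p_u|\le\alpha+2\alpha',\qquad\|\mathbb P^*-\mathbb Q_u\|_{\rm TV}\le2\alpha+3\alpha'.$$

*Proof.* For small $T$, the bound in Lemma S3.1 is at most $\alpha'$, and $\alpha'\le1/2$. This proves $\mathbb Q_u(\Omega^c)\le\alpha'$.

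For $\mathbb P^*$ we truncate the potential. If $\theta=0$, take $\tilde W=W=0$. Otherwise put $\ell=2R+1+s/\theta$. Choose a smooth even function $\chi$ that equals $z^2/2$ on $[-\ell,\ell]$ and satisfies $\ell\le\chi'(z)\le\min(z,\ell+1)$ for $z\ge\ell$. Set
$$\tilde W(X)=\frac{\theta^2}{\sigma^2}\sum_i\chi\big(\lambda_i(M,X)\big)-\frac\theta2\big(d+\Theta_M(X)\big).$$
Since $\theta^2\ell/\sigma^2\ge n\theta$, Lemma 1 shows that $\tilde W$ is bounded below. It also gives $\sigma^2\|\nabla\tilde W\|_\infty\le2R+4$.

We have $\tilde W\le W$ everywhere, with equality on $\mathcal O$ because $\mathrm d_\infty(M,\cdot)<2R+1$ there. Replacing $W$ by $\tilde W$ thus leaves the unnormalised mass of $\Omega$ unchanged and cannot decrease that of $\Omega^c$. By Lemmas S3.3 and S3.1,
$$\mathbb P^*(\Omega^c)\le\tilde{\mathbb P}(\Omega^c)\le\alpha'.$$

On $\Omega$, formula (4) reads $d\mathbb P^*/d\mathbb Q_u=(p_u/p)e^\xi$ with $|\xi|\le\alpha$. Integrating over $\Omega$ gives
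$$e^{-\alpha}(1-\alpha')\le\frac p{p_u}\le\frac{e^\alpha}{1-\alpha'},$$
which proves the bound on $\log p$. Consequently $d\mathbb P^*/d\mathbb Q_u\ge e^{-2\alpha-2\alpha'}$ on $\Omega$. The remaining bound follows from $\|\mathbb P^*-\mathbb Q_u\|_{\rm TV}=\mathbb E_{\mathbb Q_u}(1-d\mathbb P^*/d\mathbb Q_u)_+$. ∎

### S4 Growth of the coefficients

Write $\mathrm{tr}=\mathrm{Tr}/n$, and define
$$\mathcal L=\frac\Delta n,\qquad\Gamma(f,g)=n\langle\nabla f,\nabla g\rangle,\qquad\mathcal I_kf(X)=\int_0^1v^{k-1}f(X^v)\,dv.$$
For $F_k=u_k/N$, the recursion (6) becomes
$$F_k=\mathcal I_k\Big[\frac s2\mathcal LF_{k-1}+\frac12\sum_{i+j=k-1}\Gamma(F_i,F_j)-\mathbf 1_{\{k=1\}}\frac WN\Big].\tag{S4}$$

**Coordinates.** Put $\eta_*=R+1$, $\rho_*=1-e^{-2R-2}$ and $A=I-e^{-\eta_*}M$. We use the redundant parametrisation
$$X=e^\eta(I-Z),\qquad0\le\eta\le\eta_*,\quad Z=Z^\top,\quad\|Z\|_{\rm op}<\rho_*.\tag{S5}$$
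We have $\|A\|_{\rm op}<\rho_*$, and every point of $\mathcal O$ has the form (S5) with $\eta=\eta_*$.

**Series.** A *monomial* is a formal expression $\mathsf m=\eta^\ell\,\mathrm{tr}\,w_1\cdots\mathrm{tr}\,w_q$, where the $w_i$ are nonempty words in the letters $Z$ and $A$. Its *degree* is the total length $|\mathsf m|=\sum_i|w_i|$.

A series $\sum c_{\mathsf m}\mathsf m$ *represents* a function of $X$ if its sum equals that function for all $(\eta,Z)$ in (S5). We do not need representations to be unique, and we use the same symbol for a function and its chosen series. Let $\mathcal N$ multiply each monomial by its degree.

**Norms.** Define $c_0>0$ by $\rho_*e^{4c_0}=1$, and let $B_0=\sup_{m\ge0}(m+1)^2e^{-c_0m}$. For $0\le a\le2$, put
$$\rho_a=\rho_*e^{(1+a)c_0}\in(\tfrac12,1),\qquad\omega_m=\frac{B_0\,\rho_a^m}{(m+1)^2},\qquad\Big\|\sum c_{\mathsf m}\mathsf m\Big\|_{(a)}=\sum|c_{\mathsf m}|\,\eta_*^\ell\prod_i\omega_{|w_i|}.$$
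These norms are submultiplicative. We have $\omega_m\ge\rho_*^m$, so in particular $\omega_0$ bounds the trace of the empty word. Changing $m$ by at most two changes $\omega_m$ by a bounded factor. Moreover,
$$\sum_{i+j=m}\omega_i\omega_j\le C\omega_m,\qquad\omega_{l+m}\le(m+1)^2\omega_l\omega_m.\tag{S6}$$

The first inequality in (S6) is the reason for the factor $(m+1)^{-2}$. It makes the leading part of $\mathcal L$ cost only one power of $\mathcal N$.

**Lemma S4.1.** *The operators $\Gamma$, $\mathcal L$ and $\mathcal I_k$ act on series, and for $0\le a\le2$:*

1. $\|\Gamma(f,g)\|_{(a)}\le C\|\mathcal Nf\|_{(a)}\|\mathcal N^3g\|_{(a)}$, *and the same holds with $f$ and $g$ exchanged on the right;*
2. $\|\mathcal Lf\|_{(a)}\le C\big(\|\mathcal Nf\|_{(a)}+n^{-1}\|\mathcal N^2f\|_{(a)}+n^{-2}\|\mathcal N^4f\|_{(a)}\big)$;
3. $\|\mathcal I_kf\|_{(a)}\le\|f\|_{(a)}/k$;
4. *on (S5), $|f|\le\|f\|_{(0)}$ and $n\|\nabla f\|_\infty\le4\|\mathcal Nf\|_{(0)}$.*

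*For series with finite norm at some $a>0$, these actions agree with those on the represented functions.*

*Proof.* Multiplication by $e^\eta$ is an isometry, so we may compute derivatives at $X=I-Z$ with $\eta$ fixed. The derivative of a word in a direction $H$ is a sum of terms, in each of which one letter $Z$ is replaced by $-H$.

For a word of length $m$, the normalised trace of each such term has modulus at most $2\rho_*^{m-1}\|H\|_1/n$. This proves 4. Higher derivatives also cost only powers of the degree, which justifies termwise differentiation when $a>0$.

Let $E_k=X^{1/2}S_kX^{1/2}$. Differentiating along the geodesics $X^{1/2}e^{hS_k}X^{1/2}$ and using (1) gives
$$\Delta f=\sum_kD^2f[E_k,E_k]+\frac{n+1}2Df[X].$$
For words $P$ and $Q$, completeness of the basis and (1) give
$$n\sum_k\mathrm{tr}(PE_k)\,\mathrm{tr}(QE_k)=\tfrac12\mathrm{tr}(PXQX)+\tfrac12\mathrm{tr}(PXQ^\top X),\tag{S7}$$
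$$\frac1n\sum_k\mathrm{tr}(PE_kQE_k)=\tfrac12\mathrm{tr}(PX)\,\mathrm{tr}(QX)+\tfrac1{2n}\mathrm{tr}(PXQ^\top X).\tag{S8}$$
Here $Q^\top$ is the reversed word. With $X=I-Z$ and the product rule, these formulae define $\Gamma$ and $\mathcal L$ on series.

*Part 1.* Let $w,w'$ have lengths $l,m$. Then $\Gamma(\mathrm{tr}\,w,\mathrm{tr}\,w')$ is a sum of at most $lm$ expressions (S7). Each involves words with lengths between $l+m-2$ and $l+m$. By (S6), the norm is at most
$$Clm\,\omega_{l+m}\le Clm\min(l,m)^2\,\omega_l\omega_m.$$
For two monomials, sum over pairs of trace factors and use $\sum_jm_j^3\le(\sum_jm_j)^3$.

*Part 2.* Let $w$ have length $m$. The first-order term of $\mathcal L\,\mathrm{tr}\,w$ has norm at most $Cm\omega_m$. The second-order term is a sum of expressions (S8), over ordered pairs of distinct positions of $Z$ in $w$.

Once the first position is fixed, the second is determined by $|P|$, and $|P|+|Q|=m-2$. The terms with two traces therefore contribute at most
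$$Cm\sum_{i+j=m-2}\omega_i\omega_j\le Cm\omega_m.$$
The terms with one trace contribute at most $Cm^2\omega_m/n$.

For products, use $\mathcal L(fg)=f\mathcal Lg+g\mathcal Lf+2n^{-2}\Gamma(f,g)$. By part 1, the cross terms for a monomial $\mathsf m$ contribute at most $Cn^{-2}|\mathsf m|^4\|\mathsf m\|_{(a)}$.

*Part 3.* For $0\le v\le1$, the map $X\mapsto X^v$ is the substitution
$$\eta\mapsto v\eta,\qquad Z\mapsto I-(I-Z)^v=\sum_{j\ge1}c_j(v)Z^j,\qquad c_j(v)=(-1)^{j-1}\binom vj\ge0.$$
For $0<\rho<1$, we have $\sum_jc_j(v)\rho^j=1-(1-\rho)^v\le\rho$. In particular, the substitution preserves (S5). It never shortens a word, so the factors $(m+1)^{-2}$ cannot increase. It is therefore a contraction for $\|\cdot\|_{(a)}$. Integrate against $v^{k-1}\,dv$. ∎

**Lemma S4.2.** *The functions $F_0$ and $W/N$ are represented by series with $\|F_0\|_{(2)}+\|W/N\|_{(2)}\le C$.*

*Proof.* On the polydisc $|1-x|<1$, $|1-y|<1$, the function $\sqrt{xy}\,(\log x-\log y)/(x-y)$ is holomorphic. It has no zeros, because the logarithm is injective with nonzero derivative. Its logarithm therefore has an expansion $\sum c_{ij}(1-x)^i(1-y)^j$ that converges absolutely for every radius below one. By the definition of $u_0$,
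$$F_0=\frac s4\sum_{i,j}c_{ij}\,\mathrm{tr}Z^i\,\mathrm{tr}Z^j.$$

For $W$, put $G_v=(I-(1-v)A-vZ)^{-1}=\sum_{j\ge0}((1-v)A+vZ)^j$. We use the scalar identities
$$\log x=\int_0^1\frac{(x-1)\,dv}{1-v+vx},\qquad\phi(\log x-\log y)=\frac{x+y}2\int_0^1\frac{dv}{(1-v+vx)(1-v+vy)}.$$
Applied to the eigenvalues of $(I-A)^{-1}(I-Z)$, they give
$$\frac{r_M^2}n=\mathrm{tr}\Big[\Big((\eta-\eta_*)I+\int_0^1G_v(A-Z)\,dv\Big)^2\Big],$$
$$\frac{d+\Theta_M}{n^2}=\frac1{2n}+\frac12\int_0^1\mathrm{tr}[G_v(I-Z)]\,\mathrm{tr}[G_v(I-A)]\,dv.$$
The function $W/N$ equals $\theta^2/2$ times the first expression minus $\theta s/2$ times the second.

When each letter has weight $\rho_2<1$, the weighted coefficients of $G_v$ sum to $(1-\rho_2)^{-1}$. Every monomial above has at most two trace factors. The bounds follow. ∎

**Proposition S4.3.** *Let $\nu=1+K^3/n^2$. Then $\|F_k\|_{(1)}\le C(C\nu)^k$ for $0\le k\le K$.*

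*Proof.* Define the Nagumo norms
$$[f]_m=\sup_{0<z\le1}z^m\|f\|_{(2-z)}.$$
They are nonincreasing in $m$, and $[f]_0=\|f\|_{(2)}$. We have $\|\mathcal Nf\|_{(a)}\le\|f\|_{(a+h)}/(ec_0h)$. Taking $a=2-z$ and $h=z/(m+1)$ gives
$$[\mathcal Nf]_{m+1}\le\frac{m+1}{c_0}\,[f]_m.$$

Put $x_k=[F_k]_{4k}$. For $1\le k\le K$, Lemma S4.1 now yields
$$[\mathcal LF_{k-1}]_{4k}\le C\Big(k+\frac{k^2}n+\frac{k^4}{n^2}\Big)x_{k-1}\le Ck\nu\,x_{k-1}.$$
For $i+j=k-1$ and $j\le i$, it also yields
$$[\Gamma(F_i,F_j)]_{4k}\le C[\mathcal NF_i]_{4i+1}[\mathcal N^3F_j]_{4j+3}\le Ck(j+1)^3x_ix_j.$$
The factor $1/k$ from $\mathcal I_k$ cancels the factor $k$ in both bounds. Hence (S4) gives
$$x_k\le C\Big(\mathbf 1_{\{k=1\}}+\nu x_{k-1}+\sum_{i+j=k-1}(1+\min(i,j))^3x_ix_j\Big).\tag{S9}$$

By Lemma S4.2, there is $x_*\ge1$, depending only on $R$, with $x_0\le x_*$. We show by induction that $x_k\le x_*(C_1\nu)^k(k+1)^{-5}$ for a suitable $C_1$. If $i+j=k-1$, then $1+\max(i,j)\ge(k+1)/2$. Therefore
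$$\sum_{i+j=k-1}\frac{(1+\min(i,j))^3}{(i+1)^5(j+1)^5}\le\frac{64}{(k+1)^5}\sum_{j\ge0}\frac1{(j+1)^2}.$$
The right side of (S9) is thus at most $C_2x_*^2\,\nu(C_1\nu)^{k-1}(k+1)^{-5}$, where $C_2$ does not depend on $C_1$. The choice $C_1=C_2x_*$ closes the induction. Finally, $\|F_k\|_{(1)}\le x_k$. ∎

### S5 Proofs of Theorems 2–4

*Proof of Theorem 2.* By taking $C_R$ large, we may assume that $\nu T$ is below any constant that depends only on $R$.

Since $(k+\mathcal E)\mathcal I_k$ is the identity, (S1) and (S4) cancel the powers $\tau^{-1},\dots,\tau^{K-1}$ in the residual. What remains is
$$\frac{\mathcal R[u^{(K)}]}N=\frac s2\tau^K\mathcal LF_K+\frac12\sum_{\substack{0\le i,j\le K\\ i+j\ge K}}\tau^{i+j}\Gamma(F_i,F_j)-\mathbf 1_{\{K=0\}}\frac WN.$$

For $j\le4$, we have $\|\mathcal N^jf\|_{(0)}\le C\|f\|_{(1/2)}\le C\|f\|_{(1)}$. Apply Lemmas S4.1 and S4.2 and Proposition S4.3, and sum the geometric series. On $(0,T]\times\mathcal O$ this gives
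$$|\mathcal R[u^{(K)}]|\le CN(C\nu T)^K,\qquad\sigma^2\|\nabla u^{(K)}\|_\infty\le C,\qquad\sigma^2\|\nabla(u^{(K)}-u_0)\|_\infty\le C\nu\tau.\tag{S10}$$
Also $u^{(K)}(0,V)=0$. Proposition S3.4 therefore applies with $\alpha=N(C\nu T)^{K+1}$.

To bound $\alpha'$, use $e^{-x}\le(j/x)^j$ with $j=K+1$, together with $(K+1)/n\le2\nu$. This gives
$$\alpha'\le(144\,\nu T)^{K+1}.$$
Both errors are thus at most $5N(C\nu T)^{K+1}$, which is at most $N\varepsilon^{K+1}$ when $C_R\ge5C$. ∎

*Proof of Theorem 3.* Let $D=\lceil2K(\log2)/c_0\rceil$. Let $\hat F_k$ consist of the monomials of $F_k$ with degree at most $D$. Define
$$\hat u=u_0+N\sum_{k=1}^K\tau^k\hat F_k,$$
evaluated at $\eta=\eta_*$ and $Z=I-e^{-\eta_*}X$. After the congruence is undone, $\hat u-u_0$ has the stated form.

*Accuracy.* We have $\|F_k-\hat F_k\|_{(1/2)}\le e^{-c_0D/2}\|F_k\|_{(1)}\le2^{-K}\|F_k\|_{(1)}$. Hence $H=\sum_{k=1}^K\tau^k(F_k-\hat F_k)$ satisfies
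$$\tau^{-1}\|H\|_{(1/2)}+\|\partial_\tau H\|_{(1/2)}\le C\nu2^{-K}.$$
On $\mathcal O$ we also have
$$|\mathcal EH|\le\|\mathrm{Log}_XI\|_1\|\nabla H\|_\infty\le C\|H\|_{(1/2)}.$$

Together with Lemma S4.1, this shows that replacing $u^{(K)}$ by $\hat u$ changes the residual by at most $CN\nu2^{-K}$. It also shows that $\sigma^2\|\nabla\hat u\|_\infty\le C$. Proposition S3.4 then bounds both errors by
$$5N(C\nu T)^{K+1}+CN\nu T\,2^{-K}.$$
For $C_R$ large and $\varepsilon\le1/2$, this is at most $N2^{-K}\le\delta$.

*Cost.* The operators $\mathcal L$ and $\Gamma$ lower the total degree by at most two, and $\mathcal I_k$ does not lower it. It therefore suffices to compute $F_k$ up to degree $D+2(K-k)$. Put $m=D+2K$. By induction, the power of $\eta$ in $F_k$ is at most $2k$, so at most $(2K+1)4^m$ monomials occur.

The initial coefficients come from the explicit expansions in Lemma S4.2. Applying $\mathcal L$ or $\Gamma$ uses (S7) and (S8). The substitution in $\mathcal I_k$ turns a monomial into at most $2^m$ terms of degree at most $m$. Their coefficients are polynomials in $v$ of degree $O(m)$, which are integrated exactly.

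The construction thus takes $C^m$ operations. Evaluating the polynomial and its gradient by matrix multiplication takes $C^mn^3$ operations. Since $m\le C\log(N/\delta)$ and $n^2\le N$, the claim follows. ∎

*Proof of Theorem 4.* Let $K=\lfloor n^{2/3}\rfloor$ and $\mathbb Q=\mathbb Q_K$. By Corollary 1, we may replace $\mathbb P^*$ by $\mathbb Q$. Proposition S3.4 gives $\mathbb Q(\Omega)\to1$.

Let $g_t$ be the drift of $\mathbb P'$ minus that of $\mathbb Q$. On $\Omega$,
$$g_t=\theta\,\mathrm{Log}_{X_t}M+b'_t-\sigma^2\nabla u^{(K)}(\tau,X_t).$$
Here $b'=0$ for $\mathbb P^\diamond$. For $\mathbb P^\kappa$, $b'$ is the drift $\tilde b$ of Lemma S3.3 with $\tilde W=0$.

The localised Girsanov argument of S2 gives
$$\log\frac{d\mathbb P'}{d\mathbb Q}=B_\Sigma-\frac\Sigma2,\qquad\Sigma=\frac ns\int_0^{T_n}|g_t|^2\,dt,$$
where the stochastic integral has been written as a time-changed Brownian motion $B$. Recall that $\|\mathbb P'-\mathbb Q\|_{\rm TV}=\mathbb E_{\mathbb Q}(1-d\mathbb P'/d\mathbb Q)_+$. This distance tends to zero if $\Sigma\to0$ in $\mathbb Q$-probability. It tends to one if $\Sigma\to\infty$ in $\mathbb Q$-probability, because $B_v-v/2\to-\infty$ almost surely.

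On $\Omega$, (S10) and Lemma S3.3 give $\|g_t\|_\infty\le C$. Hence $\Sigma\le Cn^2T_n/s$ on $\Omega$, which settles the first case.

In the second case, put $h_n=(n^2T_n)^{-1/2}$, so that $h_n\to0$. The supermartingale in Lemma S2.1 starts below $Cn/\sqrt{T_n}$. By the maximal inequality, with $\mathbb Q$-probability at least $1-Ch_n^{1/4}$,
$$r_V^2(X_t)\le n\,h_n^{1/4}\qquad\text{whenever }\tau\le h_nT_n.$$
On $\Omega$, (S1), (S10) and Lemma S3.3 also give
$$|g_t|\ge\theta c\sqrt n-C\big(r_V(X_t)+\sqrt{n\tau}\big).$$
With probability tending to one, we therefore have $|g_t|\ge\theta c\sqrt n/2$ on an interval of length $h_nT_n$. On that event,
$$\Sigma\ge\frac{\theta^2c^2}{4s}\,(n^2T_n)^{1/2}\longrightarrow\infty.\qquad∎$$
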